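\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Exact almost sure rates of stochastic gradient methods\\ under gradient domination and additive noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under $\beta$-gradient domination, stochastic gradient descent with or without momentum is known to converge almost surely at any rate slower than $n^{-1/(4\beta-1)}$. This exponent depends neither on the dimension nor on the shape of the noise. We show that the true exponent depends on both. For additive nondegenerate Gaussian noise we determine the worst-case almost sure exponent for every dimension, every covariance and all step sizes $n^{-\theta}$ with $\frac12<\theta<1$. If the noise is isotropic, larger steps improve on $1/(4\beta-1)$ in dimensions one and two, and in no higher dimension. If the covariance is not a multiple of the identity, however slightly, the exponent is that of infinite dimension, already in the plane. As a consequence, adding independent noise to the gradients can make the convergence polynomially faster.
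\end{abstract}

\section{Introduction}

Gradient domination, $\|\nabla f\|\ge c(f-f^*)^\beta$, is a common substitute for convexity in the analysis of stochastic gradient descent (SGD) and stochastic heavy ball (SHB). For step sizes of order $n^{-\theta}$, Weissmann, Klein, Azizian and D\"oring \cite{WKAD} proved that $f(X_n)-f^*\in o(n^{-r})$ almost surely whenever $r<\min\{2\theta-1,\frac{1-\theta}{2\beta-1}\}$. The best choice is $\theta^*=\frac{2\beta}{4\beta-1}$, which gives the exponent $\frac1{4\beta-1}$. They illustrate this on one-dimensional monomials with additive Gaussian noise.

With $\theta=\theta^*$, even noiseless gradient descent is no faster on these monomials. Larger steps are excluded only by the descent lemma, which charges each iteration with the full variance of the noise. This suggests a question. \emph{Can noise that ignores the state of the algorithm, in a fixed dimension, really do that much harm?} The answer is expressed by the numbers
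\begin{equation}\label{eq:rhok}
\rho_k=\frac{2(1-\theta)+(k-1)\theta}{2(2\beta-1)+2(k-1)\beta},\qquad\text{so that}\qquad \rho_1=\frac{1-\theta}{2\beta-1},\quad \rho_\infty=\frac{\theta}{2\beta}.
\end{equation}
Call the noise \emph{isotropic} if its covariance is a multiple of the identity. In dimension $d$ put
\begin{equation}\label{eq:rho}
\rho=\begin{cases}\min\{\theta,\rho_1,\rho_d\}&\text{for isotropic noise},\\ \min\{\rho_1,\rho_\infty\}&\text{otherwise}.\end{cases}
\end{equation}
We prove that $\rho$ is the exact worst-case exponent of both methods.
\begin{enumerate}
\item[(i)] SGD and SHB converge almost surely with every exponent below $\rho$ (Theorem~\ref{thm:upper}). The main tool is an eigenvalue bound for functions whose gradient is bounded from below (Lemma~\ref{lem:eigen}).
\item[(ii)] For isotropic noise and each $\eta>0$, a single objective excludes the exponent $\rho+\eta$ for all $\theta$ and all momentum parameters (Theorem~\ref{thm:iso}). In particular, for $d\ge3$ one cannot improve on $\frac1{4\beta-1}$ even by tuning these parameters to the objective.
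\item[(iii)] Every anisotropic covariance drives the iterates uphill on some objective whose only stationary point is its minimizer. This gives the matching lower bound for all $d\ge2$ (Theorem~\ref{thm:aniso}).
\item[(iv)] Injecting noise can improve the exponent (Corollary~\ref{cor:inject}). For SGD, the upper bounds extend to non-Gaussian additive noise (Proposition~\ref{prop:nongauss}).
\end{enumerate}
Table~\ref{tab} lists the result of optimizing over $\theta$.

\begin{table}[htb]
\caption{Best almost sure exponent over $\theta\in(\frac12,1)$, up to an arbitrarily small loss. The value $\theta=\frac12$ is meant as a limit. The first row is a guarantee; the other rows are exact.}\label{tab}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llccl}
\toprule
\textbf{Noise}&\textbf{Dim.}&$\theta$&\textbf{Exponent}&\textbf{Ref.}\\\midrule
finite variance&any&$\theta^*$&$\frac1{4\beta-1}$&\cite{WKAD}\\\midrule
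Gaussian&$d=1$&$\frac1{2\beta}$&$\frac1{2\beta}$&Thms.~\ref{thm:upper}, \ref{thm:iso}\\
isotropic Gaussian&$d=2$&$\max\{\frac2{6\beta-1},\frac12\}$&$\min\{\frac2{6\beta-1},\frac3{12\beta-4}\}$&Thms.~\ref{thm:upper}, \ref{thm:iso}\\
isotropic Gaussian&$d\ge3$&$\theta^*$&$\frac1{4\beta-1}$&Thms.~\ref{thm:upper}, \ref{thm:iso}\\
anisotropic Gaussian&$d\ge2$&$\theta^*$&$\frac1{4\beta-1}$&Thms.~\ref{thm:upper}, \ref{thm:aniso}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Literature Review and Placement of the Results}

The exponent $\frac1{4\beta-1}$ was obtained in expectation by Fontaine et al.\ \cite{FDD} and Fatkhullin et al.\ \cite{FEHK}. The almost sure version \cite{WKAD} builds on Liu and Yuan \cite{LY}; see \cite{QMM} for related results with momentum. Solving the descent recursion in expectation gives $\min\{\rho_1,\rho_\infty\}$, so our anisotropic upper bound is the expected one. The isotropic upper bound is strictly better for every $\theta<\theta^*$.

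As for lower bounds, \cite[Prop.~2]{FEHK} shows that $\frac1{4\beta-1}$ is optimal for the descent recursion, but does not provide a problem that attains it. Masiha et al.\ \cite{MSHKT} prove a statistical lower bound with exponent $\frac1{2\beta}$, our value for $d=1$. Masiha, Kiyavash and Thiran \cite{MKT} prove oracle lower bounds under gradient domination by chain constructions. Such bounds are worst cases over the dimension and the oracle. Ou, Paudice and Wang \cite{OPW} show that $\frac13$ is the optimal almost sure exponent for smooth convex problems, using a planar example with heavy-tailed shocks. Our lower bounds hold in a prescribed dimension with a prescribed Gaussian noise.

Both of our slowdown mechanisms have counterparts in physics. The first is related to entropic barriers \cite{Zwanzig} and to biased motion on combs \cite{WB}. The second is a Brownian ratchet \cite{Reimann}. It is also known that anisotropic noise gives SGD nonzero stationary currents \cite{CS}, and that noise induces a drift along valleys \cite{LWA}. We realize these effects under gradient domination and show that nothing worse can occur.

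Our proofs use the Girsanov comparison familiar from Langevin sampling \cite{Dalalyan}, the $L^2$ and path methods of simulated annealing \cite{HKS}, and the exponential weights of Davies \cite{Davies}. Low-temperature Poincar\'e inequalities for $\beta=\frac12$ are studied in \cite{GHS}.

\section{Mathematical Background - Gradient Domination and Additive Noise}

Throughout, $\beta\in(\frac12,1]$.

\begin{definition}
The class $\cF_{\beta,d}$ consists of all $f:\R^d\to\R$ such that $\nabla f$ is $L$-Lipschitz for some $L>0$, $f(x)\to\infty$ as $\|x\|\to\infty$, and, with $f^*=\min f$ and some $c>0$,
\[\|\nabla f(x)\|\ge c\min\{f(x)-f^*,1\}^\beta\qquad\text{for all }x\in\R^d.\]
\end{definition}

Smoothness implies $\|\nabla f\|^2\le2L(f-f^*)$, so some truncation of large values is unavoidable. It also implies that $\sqrt{f-f^*}$ is Lipschitz. Members of $\cF_{\beta,d}$ are locally gradient dominated in $f^*$ in the sense of \cite{WKAD}. In proofs we take $f^*=0$. The constants $c,C$ may change from line to line and may depend on all fixed parameters, including $d$.

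\subsection{The Oracle and the Methods}

We study the recursion
\begin{equation}\label{eq:alg}
X_{n+1}=X_n-\gamma_n\big(\nabla f(X_n)+\zeta_{n+1}\big)+\nu(X_n-X_{n-1}),\qquad X_0=X_1\in\R^d,
\end{equation}
which is SGD for $\nu=0$ and SHB for $\nu\in(0,1)$. The following is assumed unless stated otherwise.

\begin{assumption}\label{ass}
The $\zeta_n$ are independent with law $\mathcal N(0,\Sigma)$, where $\Sigma$ is positive definite. The sequence $(\gamma_n)$ is nonincreasing, and $n^\theta\gamma_n$ has a positive finite limit for some $\theta\in(\frac12,1)$.
\end{assumption}

\subsection{The Relevant Scales}

The iterations from $N$ to $2N$ cover a gradient flow time of order $T=N^{1-\theta}$, at a temperature $\eps\asymp N^{-\theta}$. At the level $f\asymp A$, the guaranteed slope in units of $\sqrt\eps$ is $G=A^\beta/\sqrt\eps$. For $A\asymp N^{-r}$ we have
\begin{equation}\label{eq:scales}
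\frac A\eps\asymp N^{\theta-r},\qquad G\asymp N^{\beta(\rho_\infty-r)},\qquad \frac{TG^{k+1}}{A/\eps}\asymp N^{((k+1)\beta-1)(\rho_k-r)}.
\end{equation}
These relations explain \eqref{eq:rho}. To leave the level $A$, the method must lower $f$ by $\eps$ about $A/\eps$ times. Gradient flow needs time $G^{-2}$ for each such decrease. For $G\ll1$ we will see that isotropic noise can raise this time to $G^{-(d+1)}$, and that anisotropic noise can stop the descent altogether.

By \eqref{eq:rhok}, $\rho_k$ is a weighted mean of $\rho_1$ and $\rho_\infty$, with positive weights if $1<k<\infty$. Moreover, $\rho_\infty<\rho_1$ exactly when $\theta<\theta^*$.

\section{Preliminary Discussion on the Associated Diffusion}\label{sec:prelim}

Put $\alpha_n=\gamma_n/(1-\nu)$, $t_1=0$, $t_{n+1}=t_n+\alpha_n$, $\eps_n=\|\Sigma\|\alpha_n/2$ and $S=\Sigma/\|\Sigma\|$. Isotropy means $S=I$. Let $\eps(t)=\eps_n$ on $[t_n,t_{n+1})$, let $B$ be a Brownian motion, and consider
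\[dY_t=-\nabla f(Y_t)\,dt+dW_t,\qquad dW_t=\sqrt{2\eps(t)}\,S^{1/2}dB_t,\qquad Y_0=X_1.\]
We call the $t_n$ \emph{grid times}. It\^o's formula, applied to mollifications of $f$, gives
\begin{equation}\label{eq:ito}
f(Y_t)-f(Y_s)\le\int_s^t\big(dL\,\eps(v)-\|\nabla f(Y_v)\|^2\big)dv+\int_s^t\langle\nabla f(Y_v),dW_v\rangle .
\end{equation}
Since $\int_0^\infty\eps\asymp\sum\gamma_n^2<\infty$, the process $f(Y_t)+\int_0^t\|\nabla f(Y_v)\|^2dv+dL\int_t^\infty\eps$ is a nonnegative supermartingale. Thus $\sup_t\E f(Y_t)<\infty$, and gradient domination yields $f(Y_t)\to0$ almost surely. In particular $Y$ is bounded. By Gaussian tail bounds and the Borel--Cantelli lemma, almost surely for all large $n$ and all $m<n$,
\begin{equation}\label{eq:modulus}
\sup_{t_m\le t\le t_n}\|W_t-W_{t_m}\|\le\gamma_m\sqrt{n-m}\,\log n .
\end{equation}
Hence $Y$ moves by $O(\gamma_n\log n)$ during $[t_n,t_{n+1}]$.

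The following three lemmas are proved in Appendix~\ref{app:prelim}. The first concerns the usual auxiliary sequence $Z_n=(X_n-\nu X_{n-1})/(1-\nu)$; see \cite{LY,WKAD}.

\begin{lemma}\label{lem:equiv}
The laws of the sequences $(Z_n)_{n\ge1}$ and $(Y_{t_n})_{n\ge1}$ are mutually absolutely continuous, and $\|X_n-Z_n\|=O(\gamma_n\log n)$ almost surely.
\end{lemma}

As $\sqrt f$ is Lipschitz, upper and lower bounds of order $n^{-r}$ with $r<2\theta$ pass from $f(Y_{t_n})$ to $f(X_n)$. This applies both to almost sure bounds and to bounds with positive probability. We therefore work with $Y$ in Sections~\ref{sec:upper} and~\ref{sec:lower}.

\begin{lemma}\label{lem:davies}
Let $S=I$, and start $Y$ from any point at a grid time before $t_m$. Let $D$ be bounded and open with $f\le M$ on $D$, let $\Psi$ be Lipschitz, and let $\Lambda\in\R$. Suppose that for $m\le k<n$ and all $h\in C_c^\infty(D)$,
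\begin{equation}\label{eq:form}
\eps_k\int\big(\|\nabla h\|^2-\|\nabla\Psi\|^2h^2\big)e^{-f/\eps_k}\ge\Lambda\int h^2e^{-f/\eps_k}.
\end{equation}
Then, for Borel sets $E,F\subset D$, the probability that $Y_{t_m}\in E$, $Y_{t_n}\in F$ and $Y$ stays in $D$ during $[t_m,t_n]$ is at most
\[C\gamma_m^{-d}|D|\exp\Big(-\Lambda(t_n-t_m)+\sup_F\Big(\Psi+\frac{M-f}{2\eps_n}\Big)-\inf_E\Big(\Psi+\frac{M-f}{2\eps_m}\Big)\Big).\]
\end{lemma}

The dimension enters through the next estimate.

\begin{lemma}\label{lem:eigen}
There are $c,C>0$, depending only on $d$ and $L$, with the following property. If $\nabla f$ is $L$-Lipschitz and $\|\nabla f\|\ge g>0$ on $\{f\ge a\}$, then for all $\eps>0$ and $h\in C_c^\infty(\{f>a+C\eps\})$,
\[\eps\int\|\nabla h\|^2e^{-f/\eps}\ge c\min\Big\{1,\frac g{\sqrt\eps}\Big\}^{d+1}\int h^2e^{-f/\eps}.\]
\end{lemma}

\section{Convergence for Additive Noise}\label{sec:upper}

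\begin{theorem}\label{thm:upper}
Let $f\in\cF_{\beta,d}$ and let Assumption~\ref{ass} hold. For every $r<\rho$, the iterates \eqref{eq:alg} satisfy $f(X_n)-f^*\in o(n^{-r})$ almost surely.
\end{theorem}

\begin{proof}
It suffices to show $f(Y_{t_n})=O(n^{-r})$ for each $r\in(0,\rho)$. Let $N$ run through the powers of two, put $\eps=\eps_N$, and let $A$ run through the powers of two in $[N^{-r}/2,1]$. By \eqref{eq:scales} there is $\eta>0$ such that, for large $N$ and all these $A$,
\begin{equation}\label{eq:slack}
\frac A\eps\ge N^\eta,\qquad TG^2\ge N^\eta\frac A\eps,\qquad\text{and}\qquad
\begin{cases}TG^{d+1}\ge N^\eta A/\eps&\text{if }S=I,\\ G\ge N^\eta&\text{otherwise.}\end{cases}
\end{equation}
In particular, $f(Y)$ changes by $o(A)$ between consecutive grid times. We claim that almost surely, for all large $N$ and all these $A$, the following hold within $[t_N,t_{4N}]$:
\begin{enumerate}
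\item[(a)] If $f(Y)\le A$ at a grid time, then $f(Y)<2A$ from then on.
\item[(b)] $Y$ does not stay in $\{A/4<f<2A\}$ for $N'=\lceil N/\log^2N\rceil$ consecutive steps.
\end{enumerate}
Given the claim, a bound $f\le A$ at a grid time improves to $f\le A/2$ within $N'$ steps. We start from $f(Y_{t_N})\le1$. After $O(\log N)$ halvings, and hence before step $2N$, we reach a level $A\le N^{-r}$. By (a), $f(Y)\le2N^{-r}$ on $[t_{2N},t_{4N}]$, as required.

To prove the claim, fix a large constant $G_0$.

\underline{$G\ge G_0$:} The martingale in \eqref{eq:ito} has bracket at most $2\eps\int\|\nabla f(Y_v)\|^2dv$. By the exponential martingale inequality and a union bound over $m$, with probability $1-O(N^{-2})$,
\[f(Y_t)-f(Y_{t_m})\le\int_{t_m}^t\Big(dL\eps-\frac12\|\nabla f(Y_v)\|^2\Big)dv+6\eps\log N,\qquad t_N\le t_m\le t\le t_{4N}.\]
For large $G_0$ the integrand is at most $-c\eps G^2$ on $\{f>A/4\}$. If (a) failed, we would get a contradiction by starting at the last grid time with $f\le A$ before $2A$ is reached. If (b) failed, $f$ would drop by at least $c\eps G^2T/\log^2N-6\eps\log N>2A$, which is also impossible.

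\underline{$G<G_0$:} By \eqref{eq:slack}, this occurs only for $S=I$. We use Lemma~\ref{lem:davies} with $\Psi=0$ and $M=2A$.

For (a), take $D=\{f<2A\}$, $\Lambda=0$, $E=\{f\le A\}$ and $F=D\cap\{f\ge(2-\delta)A\}$. A path violating (a) lies in $F$ at the last grid time before it leaves $D$. For a small constant $\delta$, the exponent in the lemma is at most
\[\frac{\delta A}{2\eps_{4N}}-\frac A{2\eps_N}\le-cN^\eta.\]
For (b), take $D=E=F=\{A/4<f<2A\}$. Lemma~\ref{lem:eigen} with $a=A/8$ permits $\Lambda=cG^{d+1}$, so the exponent is at most
\[-\frac{cTG^{d+1}}{\log^2N}+\frac{CA}\eps\le-N^\eta.\]
There are polynomially many choices of $m$, $n$ and $A$, and the Borel--Cantelli lemma proves the claim.
\end{proof}

Let us optimize over $\theta$. At $\theta^*$ all the $\rho_k$ equal $\frac1{4\beta-1}$. As a function of $\theta$,
\[\rho_k=\frac{2+(k-3)\theta}{2(k+1)\beta-2}\]
is decreasing for $k\le2$, constant for $k=3$ and increasing for $k\ge4$. Taking $\theta<\theta^*$ therefore helps exactly when the noise is isotropic and $d\le2$. In that case one lowers $\theta$ until $\rho_d=\theta$, or until the boundary $\frac12$ is approached. This gives Table~\ref{tab}. For $\beta=\frac34$, the exponent of a quartic minimum, the best isotropic exponents are $\frac23$ for $d=1$, $\frac47$ for $d=2$ and $\frac12$ for $d\ge3$.

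\section{Sharpness of the Convergence Rates}\label{sec:lower}

\begin{theorem}\label{thm:iso}
For every $\eta>0$ there is $f\in\cF_{\beta,d}$, depending only on $\beta,d,\eta$, with the following property. For all isotropic $\Sigma$ and all step sizes as in Assumption~\ref{ass}, all $\nu\in[0,1)$ and all $X_1$,
\[\Prob\Big(\limsup_{n\to\infty}n^{\rho+\eta}(f(X_n)-f^*)>0\Big)>0 .\]
If $\rho+\eta\le\theta$, this also holds with $\liminf$ in place of $\limsup$.
\end{theorem}

\begin{theorem}\label{thm:aniso}
Fix an anisotropic $\Sigma$ and step sizes as in Assumption~\ref{ass}, as well as $\nu\in[0,1)$ and $\eta>0$. There is $f\in\cF_{\beta,d}$ such that, for all $X_1$,
\[\Prob\Big(\liminf_{n\to\infty}n^{\rho+\eta}(f(X_n)-f^*)>0\Big)>0 .\]
\end{theorem}

By Fatou's lemma, the $\liminf$ statements also bound $\E[f(X_n)-f^*]$ from below. Note that the objective in Theorem~\ref{thm:aniso} is chosen after the step sizes.

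We may assume $\beta<1$, since $\cF_{\beta,d}\subset\cF_{1,d}$ and $\rho$ is continuous at $\beta=1$, uniformly in $\theta$. Put $p=1/(1-\beta)>2$. Fix an even convex $\phi\in C^2(\R)$ with bounded second derivative and $\phi(x)=|x|^p$ on $[-1,1]$.

\subsection{A Criterion for Slow Convergence}\label{sec:stages}

Each of our objectives vanishes only at the origin. It comes with a Lipschitz progress coordinate $u$ and a unit vector $e$ such that $f\ge\phi(\max\{u,0\})$ and $u(se)=s$ for $s>0$. For $r\in(0,\theta)$ and $q\in(0,1)$, put
\[a_j=q^j,\qquad I_j=[a_{j+1},a_j],\qquad N_j=\lceil a_j^{-p/r}\rceil,\qquad j\ge1.\]
\emph{Stage $j$} is the interval $[t_{N_j},t_{N_{j+1}}]$. Within it we write $a=a_j$, $A=a^p$, $N=N_j$ and $\eps=\eps_N$, so that \eqref{eq:scales} applies. The stage lasts $O(T)$, and its temperatures are comparable to $\eps$.

Fix a small $r_0>0$ and a small closed ball $\mathcal B\subset\{u>0\}$ centered on the ray through $e$. Restart $Y$ from a point of $\mathcal B$ at time $t_{N_J}$. Let $\mathcal G$ be the event that $\|Y\|<r_0$ from then on and that \eqref{eq:modulus} holds for all $n>m\ge N_J$. By the supermartingale maximal inequality, $\Prob(\mathcal G)\ge\frac12$ if $\mathcal B$ is close to the origin and $J$ is large.

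We say that stage $j\ge J$ \emph{fails} if it is the first stage during which $u(Y)$ reaches the corresponding value $a_{j+1}$. For large $J$, this forces $u(Y)$ to cross all of $I_j$ during stage $j$. Suppose that
\begin{equation}\label{eq:criterion}
\sum_{j\ge J}\Prob(\mathcal G\cap\{\text{stage $j$ fails}\})\longrightarrow0\quad\text{as }J\to\infty,\text{ uniformly over }\mathcal B.
\end{equation}
Then, for large $J$, no stage fails with probability at least $\frac14$. The original diffusion lies in $\mathcal B$ at time $t_{N_J}$ with positive probability. Hence \eqref{eq:criterion} implies that $\liminf n^rf(Y_{t_n})\ge q^p$ with positive probability.

Two of the constraints in \eqref{eq:rho} are easy to realize.

\begin{lemma}\label{lem:easy}
\begin{enumerate}
\item[(i)] If $\rho_1<r<\theta$, then \eqref{eq:criterion} holds for $f(x,y)=\phi(x)+\frac12\|y\|^2$ on $\R\times\R^{d-1}$ with $u=x$.
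\item[(ii)] Let $S=I$, $f\ge\phi(\|\cdot\|)$, $\theta\le\rho_1$ and $\theta<r<2\theta$. Then $\limsup n^rf(Y_{t_n})>0$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On $\mathcal G$, crossing $I_j$ requires $ca\le Ta^{p-1}+\sqrt{T\eps}\log N$. By \eqref{eq:scales}, both $Ta^{p-2}=TG^2\eps/A$ and $T\eps/a^2=Ta^{p-2}\eps/A$ decay like powers of $N$. So crossing is impossible for large $j$.

(ii) Let $A=N^{-r}$, $\eps=\eps_N$ and $D=\{f<A\}$. This set lies in a ball of radius $A^{1/p}$, and $e^{-f/\eps_k}\asymp1$ on it for $N\le k\le2N$. By Friedrichs' inequality, \eqref{eq:form} holds with $\Psi=0$ and $\Lambda=c\eps A^{-2/p}$. Now $\Lambda T\asymp N^{1-2\theta+2r(1-\beta)}$, and this exponent exceeds $1-2\beta\theta\ge0$. By Lemma~\ref{lem:davies} with $M=A$, almost surely $f(Y)\ge N^{-r}$ somewhere in $[t_N,t_{2N}]$ for all large $N$. As $r<2\theta$, a comparable bound holds at a neighboring grid time.
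\end{proof}

\subsection{Isotropic Noise}

Our objective has a thin channel leading to the minimizer. The channel is surrounded by nested conical grooves, which in the plane form a herringbone pattern. Every groove slopes down into the channel, so no stationary points arise. However, the noise keeps the process in the grooves for all but a fraction of about $G^{d-1}$ of the time.

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
For $d=1$, Lemma~\ref{lem:easy} shows that $f=\phi$ works. Let $d\ge2$ and $q=\frac12$.

\underline{Step 1: The objective.} We use several channels, suited to different values of $\theta$. Take an integer $K>1/\eta$ and distinct unit vectors $e_1,\dots,e_K$, and put $\mu_i=1+i/K$. For each $i$ write $z=xe_i+y$ with $y\perp e_i$, and define
\[u_i(z)=x-\kappa\|y\|,\qquad \cK_i=\{x\ge2\kappa\|y\|\}.\]
Here $\kappa\ge1$ is so large that the cones $\{u_i\ge0\}$ meet only at the origin. Using smooth cutoffs on the sphere, choose a $2$-homogeneous $H\ge0$ with Lipschitz gradient such that, on each cone $\{u_i\ge0\}$,
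\[H=\dist(\cdot,\cK_i)^2=\frac{(2\kappa\|y\|-x)_+^2}{1+4\kappa^2}.\]
Let $b:\R\to[0,1]$ be smooth and $1$-periodic, with $b=0$ on $[-\frac18,\frac18]$ and $b=1$ on $[\frac14,\frac34]$. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. Put $w_{ij}=2^{-\lceil jp\mu_i/2\rceil}$ and
\[P(z)=w_{ij}^2\,\chi\Big(\frac{\|y\|}{w_{ij}}\Big)\,b\Big(\frac{u_i(z)}{w_{ij}}\Big)\quad\text{if }u_i(z)\in I_j,\]
with $P=0$ elsewhere. The objective is
\[f(z)=\phi(\|z\|)+H(z)+P(z).\]
The endpoints of $I_j$ are multiples of $w_{ij}$. So the pieces of $P$ are smooth, have disjoint supports and have uniformly bounded Hessians. Their sum converges in $C^1$, and hence $\nabla f$ is Lipschitz. Moreover, $P\le2^p\phi(\|z\|)$, and $\|\nabla P(z)\|=o(\|z\|^{p/2})$ as $z\to0$.

We check gradient domination. Where $P=0$, also $\nabla P=0$, so $\langle z,\nabla f(z)\rangle\ge f(z)$. Since $f\ge\phi(\|z\|)$, this gives $\|\nabla f\|\ge\min\{f,1\}^\beta$. Where $P>0$ and $u_i>0$, differentiate along $v=\kappa e_i+y/\|y\|$. This direction preserves $u_i$ and increases $\|y\|$, so $\langle v,\nabla P\rangle\ge0$ and
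\[\langle v,\nabla f\rangle\ge\phi'(\|z\|)+c\sqrt H\ge c\min\{f,1\}^\beta.\]
Thus $f\in\cF_{\beta,d}$.

\underline{Step 2: Choice of the channel.} Now fix the parameters of the algorithm. If $\rho+\eta>\theta$ and $\theta\le\rho_1$, Lemma~\ref{lem:easy}(ii) finishes the proof. Otherwise one of the following cases applies. In stage $j$ we write $w=w_{ij}$ and $\ell=\eps/A^\beta$, so that $\eps/\ell^2=G^2$ and $a/\ell=A/\eps\to\infty$.

\emph{Case 1: $\rho_1<\min\{\theta,\rho+\eta\}$.} Choose $r$ strictly between these two numbers, and take any $i$.

\emph{Case 2: $\rho=\rho_d<\rho_1$ and $\rho+\eta\le\theta$.} Then $\rho>\rho_\infty\ge\theta/2$. The interval $(\frac\theta{\rho+\eta},\frac\theta\rho)$ lies in $[1,2]$ and has length at least $\eta$, so it contains some $\mu_i$. The choice $r=\theta/\mu_i$ would give $w\asymp\sqrt\eps$ and $w/\ell\asymp G$. We take $r$ slightly smaller. By \eqref{eq:scales} and continuity of the exponents in $r$, each of
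\begin{equation}\label{eq:case2}
\frac\eps{w^2},\qquad\frac w\ell,\qquad\frac{TG^2(w/\ell)^{d-1}}{A/\eps}
\end{equation}
then decays like a power of $N$.

In both cases $r<\min\{\theta,\rho+\eta\}$. We drop the index $i$, take $\mathcal B\subset\cK$, and verify \eqref{eq:criterion}.

\underline{Step 3: The process stays near $\cK$.} Let $\mathcal C=\{z:\|z\|<r_0,\ \dist(z,\cK)<\|z\|^{p/2}\}$. For small $r_0$ we have $u\ge c\|z\|$ on $\mathcal C$. We claim that on $\mathcal G$, for large $J$, the process cannot leave $\mathcal C$ before a stage fails.

Suppose it first does so at a time $t$ in stage $j$. Put $z=Y_t$ and $\delta=\|z\|^{p/2}=\dist(z,\cK)\ge c\sqrt A$. Let $\mathbf n$ be the unit vector pointing to $z$ from its projection onto $\cK$. For small $r_0$ we have $\|\nabla f(z)-2\delta\mathbf n\|\le\delta/2$.

Fix a small $\tau>0$, depending only on $L$, and put $s=\max\{t-\tau,t_{N_J}\}$. On $[s,t]$, the oscillation of $W$ is $O(\sqrt\eps\log N)=o(\delta)$. Gronwall's inequality gives $\|Y-z\|\le4\tau\delta$ there. Thus $Y_s\notin\cK$, which forces $s=t-\tau$, and $\langle\mathbf n,\nabla f(Y)\rangle\ge\delta$ on $[s,t]$. By convexity of $\cK$,
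\[\dist(Y_s,\cK)\ge\delta+\langle\mathbf n,Y_s-z\rangle\ge(1+\tau/2)\delta>(\|z\|+4\tau\delta)^{p/2}\ge\|Y_s\|^{p/2},\]
where the strict inequality holds for small $r_0$ because $p>2$. This contradicts $Y_s\in\mathcal C$.

Consequently, a failing stage $j$ crosses $I_j$ inside $D=\mathcal C\cap\{a/2<u<a\}$. On this set $f\le M:=CA$.

\underline{Step 4: An energy estimate.} Let $\mathcal R=[\frac38,\frac12]+\mathbb Z$ and define the staircase
\[\Phi(z)=8\int_0^{u(z)}\mathbf 1_{\mathcal R}(s/w)\,ds.\]
Then $|\Phi-u|\le w$ and $\|\nabla\Phi\|\le C\mathbf 1_{\mathcal R}(u/w)$. Let $\pi=e^{-f/\eps_k}$, where $\eps_k$ is any temperature of the stage. In Case 2 we claim that, for large $j$ and all $h\in C_c^\infty(D)$,
\begin{equation}\label{eq:groove}
\int\|\nabla\Phi\|^2h^2\pi\le Cw\ell\int\|\nabla h\|^2\pi+C\Big(\frac w\ell\Big)^{d-1}\int h^2\pi .
\end{equation}

Take $z\in D$ with $u(z)/w\in\mathcal R$, and put $z'=z+\frac w2e$. On the segment from $z$ to $z'$, neither $H$ nor $P$ exceeds its value at $z$, and $\phi(\|\cdot\|)$ grows by at most $Cwa^{p-1}\le C\eps$. Also $b(u(z')/w)=0$. Hence
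\[(h^2\pi)(z)\le Ce^{-P(z)/\eps_k}(h^2\pi)(z')+Cw\int_0^{w/2}(\|\nabla h\|^2\pi)(z+se)\,ds .\]
If $\|y\|\ge2w$, then $P(z)=w^2$, and $e^{-w^2/\eps_k}\le(w/\ell)^{d-1}$ by \eqref{eq:case2}. After integrating over $z$, it therefore remains to bound the integral of $h^2\pi$ over
\[\{u\in I_j,\ b(u/w)=0,\ \|y\|\le2w\}.\]
Use the coordinates $z=(u+\kappa s)e+s\omega$, where $s>0$ and $\omega\perp e$ is a unit vector. The volume element is $s^{d-2}ds\,d\omega\,du$. Fix $\omega$ and $u\in I_j$ with $b(u/w)=0$. For $s\le\ell$ we have $H=P=0$, so $f$ varies by at most $C\ell a^{p-1}=C\eps$, and $\pi$ varies by a bounded factor. For $s\le2w$ and $s'\in[\ell/2,\ell]$, the Cauchy--Schwarz inequality gives
\[s^{d-2}h(s)^2\le2s^{d-2}h(s')^2+2\ell\int_0^\ell h'(\sigma)^2\sigma^{d-2}d\sigma .\]
Average over $s'$, and integrate over $s\le2w$, $\omega$ and $u$. This proves \eqref{eq:groove}.

\underline{Step 5: Crossing is unlikely.} Put $\Psi=R\Phi/\ell$ with a large constant $R$. In Case 1, \eqref{eq:form} holds trivially with $\Lambda=-CR^2G^2$. In Case 2, \eqref{eq:groove} and $w/\ell\to0$ show that it holds for large $j$ with $\Lambda=-CR^2G^2(w/\ell)^{d-1}$. By \eqref{eq:scales} and \eqref{eq:case2}, $|\Lambda|T=o(A/\eps)$ in both cases.

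On $\mathcal G$, a failing stage contains grid times at which $Y$ lies in $E=D\cap\{u\ge0.9a\}$ and then in $F=D\cap\{u\le0.6a\}$, while staying in $D$ in between. For large $j$,
\[\sup_F\Psi-\inf_E\Psi\le-\frac{Ra}{5\ell}=-\frac{RA}{5\eps}.\]
By Lemma~\ref{lem:davies} and a union bound over the two grid times,
\[\Prob(\mathcal G\cap\{\text{stage $j$ fails}\})\le N^C\exp\Big(\Big(C-\frac R5+o(1)\Big)\frac A\eps\Big),\]
where $C$ does not depend on $R$. Since $A/\eps\asymp N^{\theta-r}$, a large $R$ gives \eqref{eq:criterion}.
\end{proof}

\subsection{Anisotropic Noise}

If $S\ne I$, there is an orthonormal basis in which $S=(s_{ij})$ has $s_{12}<0$. Denote the first two coordinates by $x,y$, and put $\Delta_S=s_{11}\partial_x^2+2s_{12}\partial_x\partial_y+s_{22}\partial_y^2$. Let $\chi_0$ be a smooth cutoff that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $\delta>0$ define
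\[k(y)=(1+y)\chi_0(\delta y),\qquad U(x,y)=\tfrac12\big(y+\delta k(y)\cos x\big)^2,\qquad\cL=\Delta_S-\nabla U\cdot\nabla.\]
The potential $U$ is a valley with a level floor, whose position and width oscillate in phase. The next lemma, proved in Appendix~\ref{app:ratchet}, says that the noise pushes the process along this valley.

\begin{lemma}\label{lem:ratchet}
For every sufficiently small $\delta>0$ there is $\Phi\in C^2(\R^2)$, with bounded first and second derivatives, such that $\inf\cL\Phi>0$ and $|\Phi(x,y)-x|\le C\log(2+|y|)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:aniso}]
We have $\rho\le\rho_\infty<\theta$. If $\rho=\rho_1$, use Lemma~\ref{lem:easy}(i). Otherwise take $r$ with $\rho_\infty<r<\min\{\theta,\rho+\eta\}$. Fix $\delta$ as in Lemma~\ref{lem:ratchet}, so small that $|\delta k'|\le\frac12$. The ratio $q$ is chosen below.

Put $w_j=\sqrt{\eps_{N_j}}$. As $r<\theta$, the ratio $w_j/a_j$ decays like a power of $N_j$. Let $\chi_j:\R\to[0,1]$ be supported in the interior of $I_j$ and equal to $1$ on its middle half $I_j'$, with $|\chi_j'|\le C/a_j$ and $|\chi_j''|\le C/a_j^2$. For $(x,y,z')\in\R\times\R\times\R^{d-2}$ set $u=x$ and
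\[\psi(x,y)=y+\delta\sum_{j\ge1}\chi_j(x)\,w_j\,k\Big(\frac y{w_j}\Big)\cos\frac x{w_j},\qquad f=\phi(x)+\frac12\psi^2+\frac12\|z'\|^2 .\]
The gradient of $\psi$ is bounded. On the support of the $j$th summand, $|\psi|\le Cw_j$ and $\|\nabla^2\psi\|\le C/w_j$. Hence $\nabla f$ is Lipschitz. From $\partial_y\psi\ge\frac12$ we get $|\psi|\le2|\partial_yf|$, and then $|\phi'(x)|\le C\|\nabla f\|$. Therefore
\[\|\nabla f\|\ge c\big(|\phi'(x)|+|\psi|+\|z'\|\big)\ge c\min\{f,1\}^\beta,\]
and $f\in\cF_{\beta,d}$.

During stage $j$, let $\xi$ consist of the first two coordinates of $Y/w_j$. While $u(Y)\in I_j'$, its generator is
\[\cL+\Big(\frac{\eps(t)}{w_j^2}-1\Big)\Delta_S-\frac{\phi'(w_j\xi_1)}{w_j}\,\partial_x .\]
The last coefficient is $O(G)$, which tends to zero because $r>\rho_\infty$. The middle coefficient has modulus at most $1-q^{p\theta/r}+o(1)$. So, if $q$ is close to $1$ and $j$ is large, $\Phi(\xi)$ has drift at least $c>0$ and a bounded diffusion coefficient. For a small constant $\lambda>0$, the process $e^{-\lambda\Phi(\xi)}$ is then a supermartingale until $u(Y)$ leaves $I_j'$ or the stage ends.

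On $\mathcal G$, a failing stage contains a grid time after which $\Phi(\xi)$ drops by at least $ca_j/w_j-C\log N_j$ before $u(Y)$ leaves $I_j'$. By the maximal inequality and a union bound, this has probability at most $N_{j+1}\exp(-ca_j/w_j)$ for large $j$. Thus \eqref{eq:criterion} holds.
\end{proof}

\section{Application to Noise Injection and Non-Gaussian Oracles}\label{sec:appl}

\begin{corollary}\label{cor:inject}
Let Assumption~\ref{ass} hold with anisotropic $\Sigma$ and $\theta<\theta^*$, and fix $\nu$. There are $f\in\cF_{\beta,d}$ and $r_1<r_2$ such that:
\begin{enumerate}
\item[(i)] With positive probability, $f(X_n)-f^*\ge n^{-r_1}$ for all large $n$.
\item[(ii)] If an independent $\mathcal N(0,\|\Sigma\|I-\Sigma)$ vector is added to each stochastic gradient, then $f(X_n)-f^*\in o(n^{-r_2})$ almost surely.
\end{enumerate}
\end{corollary}

\begin{proof}
For $\theta<\theta^*$ we can choose $\rho_\infty<r_1<r_2<\min\{\theta,\rho_1,\rho_d\}$. The total noise in (ii) is isotropic. Apply Theorems~\ref{thm:aniso} and~\ref{thm:upper}.
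\end{proof}

The objective here has no saddle points and no spurious minima, so the extra noise does not help by escaping them. It helps by making the limiting dynamics reversible.

Preconditioning can have the same effect. Multiplying the stochastic gradients by a positive definite matrix $M$ amounts, in the coordinates $M^{-1/2}X_n$, to using the covariance $M^{1/2}\Sigma M^{1/2}$. For $d\ge2$ and $\theta<\theta^*$, the better exponent is therefore obtained exactly when $M$ is a multiple of $\Sigma^{-1}$. Whitening anisotropic noise with $M=\Sigma^{-1/2}$ does not achieve it.

Finally, the upper bound for SGD does not rely on Gaussianity. The proof is in Appendix~\ref{app:nongauss}.

\begin{proposition}\label{prop:nongauss}
For $\nu=0$, Theorem~\ref{thm:upper} remains true if the $\zeta_n$ are i.i.d.\ and centered, with positive definite covariance $\Sigma$ and finite moments of all orders.
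\end{proposition}

\appendix

\section{Proofs of Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:equiv}]
With $V_n=X_n-Z_n$, we have $V_1=0$ and
\begin{equation}\label{eq:aux}
Z_{n+1}=Z_n-\alpha_n(\nabla f(Z_n+V_n)+\zeta_{n+1}),\qquad V_{n+1}=\nu V_n-\nu(Z_{n+1}-Z_n).
\end{equation}
Let $\mathcal H_n=1+\E f(Z_n)+\E\|V_n\|^2$, so that $\E\|Z_{n+1}-Z_n\|^2\le C\alpha_n^2\mathcal H_n$. The descent lemma and convexity of $\|\cdot\|^2$ give
\[\E f(Z_{n+1})\le\E f(Z_n)+\tfrac14\alpha_nL^2\E\|V_n\|^2+C\alpha_n^2\mathcal H_n,\qquad\E\|V_{n+1}\|^2\le\nu\E\|V_n\|^2+C\alpha_n^2\mathcal H_n.\]
Hence $\mathcal H_{n+1}\le(1+C\alpha_n^2)\mathcal H_n$ for large $n$, and $(\mathcal H_n)$ is bounded.

Interpolate $(Z_n)$ by $d\bar Z_t=-\nabla f(Z_n+V_n)dt+dW_t$ on $[t_n,t_{n+1}]$. For any continuous path $\omega$, define $V_n(\omega)$ by the second equation in \eqref{eq:aux}, with $\omega_{t_n}$ in place of $Z_n$. Then $\sum\|V_n(\omega)\|^2\le C\sum\|\omega_{t_{n+1}}-\omega_{t_n}\|^2$. The processes $\bar Z$ and $Y$ have the same noise and adapted drifts of linear growth. By Girsanov's theorem, on any finite horizon the relative entropy of either law with respect to the other is at most
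\[C\,\E\sum_n\frac1{\eps_n}\int_{t_n}^{t_{n+1}}\|\omega_t-\omega_{t_n}-V_n(\omega)\|^2dt\le C\sum_n\E\sup_{t_n\le t\le t_{n+1}}\|\omega_t-\omega_{t_n}\|^2\le C\sum_n\alpha_n^2,\]
where the expectation is under the first law. The last step uses $\sup_n\mathcal H_n<\infty$ for $\bar Z$ and $\sup_t\E f(Y_t)<\infty$ for $Y$. The bound does not depend on the horizon, so the laws are equivalent on $[0,\infty)$. In particular, $\|Z_{n+1}-Z_n\|=O(\gamma_n\log n)$ almost surely, and \eqref{eq:aux} gives the same bound for $V_n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:davies}]
Let $\|\cdot\|_k$ be the norm of $L^2(D,\pi_k)$, where $\pi_k=e^{(M-f)/\eps_k}$. Since $f\le M$ on $D$, these norms increase with $k$. During step $k$, the diffusion killed on leaving $D$ has a semigroup $(P^k_t)$ that is symmetric for $\pi_k$, with form $\eps_k\int\|\nabla h\|^2\pi_k$ on $H_0^1(D)$. For $h_t=e^\Psi P^k_tv$, \eqref{eq:form} gives
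\[\frac d{dt}\|h_t\|_k^2=-2\eps_k\int\big(\|\nabla h_t\|^2-\|\nabla\Psi\|^2h_t^2\big)\pi_k\le-2\Lambda\|h_t\|_k^2 .\]
Put $v_n=\mathbf 1_F$ and $v_k=P^k_{\alpha_k}v_{k+1}$. Iterating the last estimate yields
\[\|e^\Psi v_m\|_m\le e^{-\Lambda(t_n-t_m)}\|e^\Psi\mathbf 1_F\|_n.\]

We use the following case of \cite[Thm.~1.1]{DM}. If $b$ is $L$-Lipschitz with $b(0)=0$, then $d\xi=b(\xi)dt+dB$ has transition density at most $C(d,L,\bar t)\,t^{-d/2}$ for $t\le\bar t$. Apply this to step $m-1$, after centering at a minimizer and rescaling by $\sqrt{2\eps_{m-1}}$. It shows that $Y_{t_m}$ has density at most $C\gamma_m^{-d}$. The probability in question is thus at most $C\gamma_m^{-d}\int_Ev_m$, and the Cauchy--Schwarz inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eigen}]
Replacing $f$ by $f(\sqrt\eps\,\cdot)/\eps$ preserves $L$. So we may assume $\eps=1$ and, after decreasing $g$, that $g\le1$. Write $\pi=e^{-f}$ and $\mathcal E(O)=\int_O\|\nabla h\|^2\pi$.

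\underline{Steep points.} Integration by parts gives
\[\int\|\nabla f\|^2h^2\pi=\int(\Delta f)h^2\pi+2\int h\langle\nabla h,\nabla f\rangle\pi,\]
and hence $\int\|\nabla f\|^2h^2\pi\le2dL\int h^2\pi+4\mathcal E(\R^d)$. With $\mathcal S=\{\|\nabla f\|^2\le4dL\}$, it follows that
\[\int_{\mathcal S^c}h^2\pi\le\int_{\mathcal S}h^2\pi+\frac2{dL}\mathcal E(\R^d).\]
It therefore suffices to bound the integral over $\mathcal S$.

\underline{A descending tube.} Tile $\R^d$ by unit cubes. Let $Q_0$ be a cube containing a point $x\in\mathcal S\cap\operatorname{supp}h$. Let $z(s)$ be the unit-speed steepest descent curve from $x$, stopped when $f=a$. Then $f(z(s))\le f(x)-gs$. The shifted curve $\tilde z=z-\nabla f(z)/L$ is $2$-Lipschitz, and the descent lemma gives
\[f(\tilde z(s)+v)\le f(z(s))+\tfrac L2\|v\|^2\qquad\text{for all }v\in\R^d.\]
Since $x\in\mathcal S$, we can go from $x$ to $\tilde z(0)$ in a bounded number of steps of length at most one. Continue with $\tilde z(\frac12),\tilde z(1),\dots$, up to the endpoint of the curve. List the cubes containing these points and erase loops. This produces distinct cubes $Q_0,\dots,Q_l$ in which consecutive cubes touch. Loop erasure only lowers indices, so
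\[f\le f(x)-gi/2+C\qquad\text{on the concentric triple }3Q_i.\]
On $Q_l$ we have $f\le a+dL/2$. So $h$ vanishes there if the constant in the lemma is at least $dL/2$.

\underline{Summation.} By Poincar\'e's inequality, the means of $h$ over $Q_i$ and $Q_{i+1}$ differ by at most $C\|\nabla h\|_{L^2(3Q_i)}$. Also $\pi\asymp\pi(x)$ on $Q_0$, because $x\in\mathcal S$. Thus
\[\int_{Q_0}h^2\pi\le C\Big(\sum_ie^{-gi/4}\mathcal E(3Q_i)^{1/2}\Big)^2\le\frac Cg\sum_ie^{-gi/4}\mathcal E(3Q_i)\le\frac Cg\sum_Qe^{-cg\dist(Q,Q_0)}\mathcal E(3Q).\]
The last step uses that the $Q_i$ are distinct and that $\dist(Q_i,Q_0)\le\sqrt d\,i$. For each $Q$, we have $\sum_{Q_0}e^{-cg\dist(Q,Q_0)}\le Cg^{-d}$. Summing over $Q_0$ gives $\int_{\mathcal S}h^2\pi\le Cg^{-d-1}\mathcal E(\R^d)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:ratchet}}\label{app:ratchet}

\begin{proof}
For $|y|\le1/\delta$ we have $U=\frac12y^2+\delta U_1+\delta^2U_2$, where
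\[U_1=(y+y^2)\cos x,\qquad U_2=\tfrac12(1+y)^2\cos^2x.\]
Let $\cL_0=\Delta_S-y\partial_y$. Under its invariant law $\mathsf m$, the variable $x$ is uniform modulo $2\pi$, and $y\sim\mathcal N(0,s_{22})$ is independent of $x$. The operator $\cL_0$ maps $e^{\mathrm ijx}y^l$ to $-(s_{11}j^2+l)e^{\mathrm ijx}y^l$ plus terms of lower degree in $y$. Hence, in the span of these functions, $\cL_0g=v$ is solvable whenever $\mathsf m(v)=0$.

Comparing coefficients, $\cL_0g_1=\partial_xU_1$ is solved by
\[g_1=(c_0+c_1y)\cos x+\Big(c_2+\frac y{s_{11}+1}+\frac{y^2}{s_{11}+2}\Big)\sin x,\]
where
\[c_0=\frac{2s_{12}}{s_{11}(s_{11}+1)},\qquad c_1=\frac{4s_{12}}{(s_{11}+1)(s_{11}+2)},\qquad c_2=\frac2{s_{11}}\Big(\frac{s_{22}}{s_{11}+2}-s_{12}c_1\Big).\]
Since $s_{12}<0$, both $c_0$ and $c_1$ are negative. Therefore
\[v_0:=-\mathsf m(\nabla U_1\cdot\nabla g_1)=-\tfrac12\big(s_{22}(c_0+c_1)+c_1\big)>0 .\]
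Choose $g_2$ in the same span with $\cL_0g_2=\partial_xU_2+\nabla U_1\cdot\nabla g_1+v_0$. For a large even $l$, exceeding the degrees of $g_1$ and $g_2$ in $y$, and with $C$ independent of $\delta$,
\[\cL(x+\delta g_1+\delta^2g_2)\ge\delta^2v_0-C\delta^3(1+y^l).\]
For $|y|\le1/\delta$, this is the expansion in powers of $\delta$. For $|y|>1/\delta$, the left side is polynomially bounded in $y$, uniformly in $\delta$, and $1\le\delta^3|y|^3$.

Next, $\partial_yU=y+O(\delta(1+|y|))$ gives $\cL y^l\le C-y^l$. Put $\Theta=\delta g_1+\delta^2g_2-\delta^{5/2}y^l$. For every sufficiently small $\delta$, which we now fix,
\[\cL(x+\Theta)\ge c(1+y^l).\]
For large $|y|$ we have $-\Theta\asymp y^l$. Choose $R$ so that $\Theta\le-R$ implies $|y|>2/\delta$, where $\cL x=0$. Let $\vartheta\in C^2(\R)$ be increasing and convex, with $\vartheta(s)=s$ for $s\ge-R$ and $\vartheta'(s)=1/|s|$ for all sufficiently negative $s$. Set $\Phi=x+\vartheta(\Theta)$.

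On $\{\Theta\ge-R\}$ we have $\cL\Phi\ge c$. Elsewhere, convexity gives $\cL\Phi\ge\vartheta'(\Theta)\cL\Theta\ge c$. The first and second derivatives of $\Theta$ are $O(1+|\Theta|)$, so those of $\Phi$ are bounded. Finally, $|\vartheta(\Theta)|\le C\log(2+|y|)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:nongauss}}\label{app:nongauss}

\begin{proof}
We use the following form of \cite[Thm.~2]{GZ}. For $s\ge2$ and every $m$, one can couple $m$ of the $\zeta_i$ with independent $\mathcal N(0,\Sigma)$ vectors $\zeta_i'$ so that $\E\max_{l\le m}\|\sum_{i\le l}(\zeta_i-\zeta_i')\|^s\le Cm$, where $C$ does not depend on $m$.

Choose $1=n_0<n_1<\dots$ with $t_{n_{k+1}}-t_{n_k}\in[1,1+\gamma_1]$. Block $k$ has $m_k\asymp1/\gamma_{n_k}$ steps. Apply the coupling independently on each block. Let $\Delta_k$ be the largest norm of a partial sum of the $\gamma_n(\zeta_{n+1}-\zeta_{n+1}')$ within block $k$. Summation by parts gives $\E\Delta_k^2\le C\gamma_{n_k}^{2-2/s}$. Since $\theta>\frac12$, for large $s$ we get
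\begin{equation}\label{eq:coupling}
\sum_km_k\E\Delta_k^2\le C\sum_n\gamma_n^{2-2/s}<\infty .
\end{equation}

On block $k$, let $X''$ be SGD driven by $\zeta'$ and started from $X_{n_k}$. Gronwall's inequality gives $\|X''_n-X_n\|\le C\Delta_k$. Starting from $X_1'=X_1$, define
\[X_n'=X_n''+\frac{t_{n_{k+1}}-t_n}{t_{n_{k+1}}-t_{n_k}}\,(X'_{n_k}-X_{n_k}),\qquad n_k\le n\le n_{k+1}.\]
With $\Delta_{-1}=0$, we have $\|X'_{n_k}-X_{n_k}\|\le C\Delta_{k-1}$, and therefore
\[X'_{n+1}=X'_n-\gamma_n\big(\nabla f(X_n')+\zeta'_{n+1}+b_n\big),\qquad\|b_n\|\le C\Delta_{k-1}.\]
Both $X_n'$ and $b_n$ are determined by the earlier blocks and the earlier Gaussian vectors of the current block. The vector $\zeta'_{n+1}$ is independent of these. So the relative entropy of the law of $X'$ with respect to that of Gaussian SGD is at most $C\sum\E\|b_n\|^2$, which is finite by \eqref{eq:coupling}.

Theorem~\ref{thm:upper} now gives $f(X_n')\in o(n^{-r})$ almost surely. By \eqref{eq:coupling}, also $m_k\Delta_k^2\to0$ almost surely, so $\|X_n-X_n'\|^2=o(\gamma_n)$. As $\sqrt f$ is Lipschitz and $r<\theta$, the claim follows.
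\end{proof}

\end{document}
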